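\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal XOR Coding for Distributed Broadcast on General Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
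This paper studies distributed broadcast when the coding field is fixed and segments cannot be split. Consider $W$ segments, each stored by at most $r$ users, and let $k\ge1$ be the partition connectivity of the storage hypergraph. It is known that $W-k$ broadcasts are necessary, and that they suffice over a field that grows with the number of users. We prove that $W-k+O(\log^3(kr))$ broadcasts suffice on every such hypergraph, even if each broadcast must be an XOR of segments stored by its sender. The bound on the excess involves neither the number of users nor the number of segments, and an excess of order $\log(kr)$ is sometimes unavoidable. Over $\F_q$ the excess is $O(q\log^3(kr))$. The proof is an existence argument based on the rigidity of hypergraphs with vector-labeled edges.
\end{abstract}

\section{Introduction}
In many networks, a file is scattered over a group of users who must complete their copies by talking to one another. When they share a broadcast channel, coding lets one transmission serve several users. Minimizing the number of transmissions is the distributed broadcast problem \cite{CSYD}, also called cooperative data exchange \cite{CDE}.

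Cao, Shao, Yang and Dobre \cite{CSYD} describe the storage of the $W$ segments by a hypergraph. They show that coding saves at most $\Delta$ of the $W$ uncoded broadcasts, where $\Delta$ is the min-cut, and they attain this saving on quasi-trees, the minimally connected hypergraphs. On a general hypergraph, the best saving is the partition connectivity $k\le\Delta$. This follows from work on communication for omniscience \cite{CN,CZ,CW,MPRGR,Ding}. The codes in that work use fields that grow with the number of users, or else cut the segments into pieces.

This paper asks how much of the saving survives if users can only XOR whole segments. The exact answer is NP-hard to compute, even when one user stores everything \cite{RCS}. Optimal binary schemes are known for graphs \cite{NN} and for minimally connected hypergraphs \cite{ZC}, and packing schemes at suitable blocklengths are known for certain uniform hypergraphs \cite{MCS}. For general hypergraphs, one can pack edge-disjoint quasi-trees and save one broadcast on each. If every segment is stored by at most $r$ users, this saves $\lfloor\Delta/r\rfloor$ broadcasts \cite{FKK}. It also saves $\Omega(k/\log|\cV|)$, where $\cV$ is the set of users \cite{CCV}. These losses are multiplicative, and the examples for domatic partitions \cite{FHKS} show that packing must sometimes lose a factor of order $\log r$.

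We show that XOR coding incurs only a small additive loss. Our contributions are as follows.
\begin{itemize}[leftmargin=0.45cm]
\item For every storage hypergraph with $k\ge1$, the minimum number $T_q$ of linear broadcasts over $\F_q$ satisfies
\[
W-k\le T_q\le W-k+c\,q\log^3(kr),
\]
where $c$ is an absolute constant. The upper bound is our main result (Theorem~\ref{thm:main}). In particular, XOR coding attains a $1-o(1)$ fraction of the best saving whenever $k/\log^3r\to\infty$, however many users there are. A simple example shows that the excess cannot always be $o(\log(kr))$.
\item The main new tool is a tail bound for randomly labeled hypergraphs (Lemma~\ref{lem:tail}). It remains strong over $\F_2$, where the usual polynomial degree bounds give nothing.
\item In the real-valued model of \cite{CSYD}, $W-k+O(\log^3(kr))$ plain sums of segments suffice. We also obtain one-shot perfect secret keys within $O(\log^3(kr))$ bits of capacity for hypergraphical sources of uniform bits (Corollary~\ref{cor}).
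\end{itemize}

Several ingredients come from elsewhere. The linear system that we study appears in rigidity theory \cite{Whiteley}, whose vocabulary we borrow, and as the reduced intersection matrix in list decoding \cite{AGL}. There it is analyzed over large fields. Our cores are chosen in the manner of sublinear expanders \cite{KSz}. We also use the Lov\'asz local lemma, Rado's theorem, and the Kadison--Singer theorem \cite{MSS,Branden}.

{\it Notations:} We write $\F=\F_q$, and $a\cdot b$ for the standard bilinear form. The symbol $\log$ denotes the binary logarithm, and the constants in $O(\cdot)$ are absolute. For symmetric matrices, $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm.

\section{Problem Formulation}
We use the model of \cite{CSYD} with a finite field in place of the reals.

\textbf{Data segments}: There are $W$ independent segments, which are vectors of a common length over $\F$. We identify a linear combination of segments with its coefficient vector in $\F^W$.

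\textbf{Users}: Each user in $\cV$, where $|\cV|\ge2$, stores some of the segments. Each segment is stored by at least one user.

\textbf{Broadcasts}: In each slot, one user sends to all the others a linear combination of its stored segments and earlier broadcasts. The coefficients are scalars, so segments are never split.

A scheme succeeds if, for every user, the broadcasts and that user's segments together span $\F^W$. We let $T_q$ be the least number of slots in a successful scheme. Clearly $T_q\le W$. For $q=2$, every broadcast is an XOR.

\section{A Labeled Hypergraph Representation}
This section restates code design as a problem of labeling edges, and records the lower bounds.

\subsection{Hypergraph}
The storage hypergraph $\cH=(\cV,\cE)$ has one edge per segment, namely the set of users that store it. Thus an edge of weight $m$ in \cite{CSYD} becomes $m$ parallel edges. Let $r$ be the largest size of an edge.

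Let $G$ be any hypergraph, with vertex set $V$. We write $d(v)$ for the degree of $v$, and $\partial(C)$ for the number of edges that meet both $C$ and $V\setminus C$. For $S\subseteq V$, put
\[
\rho(S)=\sum_e\max\{|e\cap S|-1,\,0\}.
\]
For a partition $\cP$ of $V$, let $\cP(e)$ be the set of parts that meet $e$, and put
\begin{equation}\label{eq:w}
w(\cP)=\sum_e(|\cP(e)|-1)=\rho(V)-\sum_{C\in\cP}\rho(C).
\end{equation}

\begin{defi}
The \emph{partition connectivity} of $\cH$ is
\[
k=\min_{|\cP|\ge2}\left\lfloor\frac{w(\cP)}{|\cP|-1}\right\rfloor .
\]
\end{defi}

In combinatorics this is called weak partition connectivity. Partitions with two parts give $k\le\Delta$. The inequality $\sum_{C\in\cP}\partial(C)\le2w(\cP)$ gives $k\ge\lfloor\Delta/2\rfloor$.

\subsection{Definitions}
A \emph{labeling of dimension $j$} assigns a vector $\lambda_e\in\F^j$ to every edge of $G$. Let $P_v$ be the space of vectors $a=(a_e)_e$ that are supported on the edges containing $v$ and satisfy $\sum_ea_e\lambda_e=0$.

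\subsubsection{Motion \& rigidity}
A \emph{motion} is a map $x:V\to\F^j$ such that, for every edge $e$, the value $\lambda_e\cdot x_v$ is the same for all $v\in e$. The labeling is \emph{rigid} if every motion is constant. For $u\in\F^j$, we write $x\cdot u$ for the function $v\mapsto x_v\cdot u$.

\begin{lem}\label{lem:code}
If $\cH$ has a rigid labeling of dimension $j$, then there is a successful scheme with $W-j$ broadcasts, each of which combines only segments stored by its sender.
\end{lem}
\begin{proof}
Choose a basis of $P=\sum_vP_v$ from $\bigcup_vP_v$. Each basis vector is broadcast by a user $v$ whose space $P_v$ contains it.

The labels at each vertex span $\F^j$, since otherwise some nonzero motion would be supported on that vertex. A vector $z$ lies in $P^\perp$ exactly when, for each $v$, there is an $x_v$ with $z_e=\lambda_e\cdot x_v$ for all $e\ni v$. Such an $x$ is a motion, so it is constant. Hence
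\[
P^\perp=\{(\lambda_e\cdot\xi)_e:\xi\in\F^j\}.
\]
This space has dimension $j$, and none of its nonzero vectors vanishes on all the edges at a vertex. Therefore $\dim P=W-j$, and $P$ together with the segments of any user spans $\F^W$.
\end{proof}

\subsubsection{Stress}
A \emph{stress} is a tuple $(a_v)_{v\in V}$ with $a_v\in P_v$ and $\sum_va_v=0$. Let $\sigma(S)$ be the dimension of the space of stresses that vanish outside $S$. For nonempty $S$,
\begin{equation}\label{eq:sigma}
\rho(S)-j(|S|-1)\le\sigma(S)\le\rho(S).
\end{equation}
Indeed, the zero-sum tuples $(a_v)_{v\in S}$, with $a_v$ supported on the edges at $v$, form a space of dimension $\rho(S)$. Each condition $a_v\in P_v$ adds $j$ equations, and the condition at one vertex follows from the others.

If no edge meets both of two disjoint sets $S,S'$, then $\sigma(S\cup S')=\sigma(S)+\sigma(S')$. Edges with fewer than two vertices affect neither motions nor stresses. For $y:V\to\F$, the \emph{stress across $y$} is
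\[
J(y)=\sigma(V)-\sum_{\alpha\in\F}\sigma\big(y^{-1}(\alpha)\big).
\]

\subsection{Examples}
Suppose that $\cH$ contains $j$ edge-disjoint spanning quasi-trees. Label the edges of the $i$-th one by the $i$-th unit vector, and all other edges by zero. This labeling is rigid. For a weighted quasi-tree we may take $j=\Delta$, which recovers the $W-\Delta$ broadcasts of \cite{CSYD}.

Now let $W=3$. One user stores everything, and three more users store the three pairs of segments. There are no two edge-disjoint spanning quasi-trees. Nevertheless, the binary labels $(1,0),(0,1),(1,1)$ are rigid. The resulting scheme sends only the XOR of all three segments.

\subsection{Lower bounds}
Both bounds below use known arguments; see \cite{CN,Ding} for the first and \cite{RCS} for the second.

\begin{prop}\label{prop:lower}
Over any field, a successful scheme uses at least $W-k$ broadcasts. Moreover, for every $k\ge2$ there is a hypergraph of partition connectivity $k$ with
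\[
T_q\ge W-k+\tfrac13\log_q(kr)-2 .
\]
\end{prop}
\begin{proof}
Consider a scheme with $T$ broadcasts and a partition $\cP$. If the users of a part jointly lack $m$ segments, then at least $m$ broadcasts come from outside that part. Summing over the parts gives
\[
(|\cP|-1)T\ge(|\cP|-1)W-w(\cP),
\]
which proves the first claim.

For the second, let $W=k+2$. Take one user who stores everything and, for each pair of segments, one user who lacks exactly that pair. Every part that avoids the first user contributes at least $k$ to $w(\cP)$, and a singleton contributes exactly $k$. So the partition connectivity is $k$. Also $r=1+\binom{k+1}2$, whence $kr\le W^3$. Any two columns of the $T\times W$ broadcast matrix must be independent, so $q^T\ge W$.
\end{proof}

\section{Distributed Broadcast over a Fixed Field}
We now construct a rigid labeling whose dimension is close to $k$. Throughout, $N=kr$.

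Algorithm~\ref{alg} lists the steps. We first break $\cH$ into expanding pieces, called cores, and set aside a sparse reserve of edges. The remaining edges receive labels from the local lemma. These labels leave only a space of motions whose dimension is small compared with the number of edges on which the motions vary. Each reserve edge then has to remove at most one dimension, which can be arranged over any field.

\begin{algorithm}[t]
\caption{Broadcast from a rigid labeling}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} A storage hypergraph $\cH$ and a field $\F$.
\State \textbf{Initialization:}
\State Decompose $\cH$ into cores (Lemma~\ref{lem:cores})
\State Choose a reserve $\cR\subseteq\cE$ (Lemma~\ref{lem:reserve})
\State Label $\cE\setminus\cR$ so that no patch is bad (Lemma~\ref{lem:patch})
\State Label $\cR$ so that all cores are rigid (Theorem~\ref{thm:main})
\State \textbf{Execution:}
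\For{each user $v$}
\State Send vectors of $P_v$ that form a basis of $P_v$ modulo
\State the span of the earlier broadcasts
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Cores}
Let $g,M\ge1$ be parameters, to be fixed in Section~\ref{sec:labels}. Define the decreasing function
\[
\varphi(m)=g\max\{0,\log(2M/m)\}+7m^{-1/4},
\]
and assume that $\varphi(2)\le k/2$.

\begin{defi}
A \emph{core} is a hypergraph on a set $V$ of $n\ge2$ vertices, with edges of sizes between $2$ and $r$, such that
\begin{align*}
\rho(V)&\ge(k-\varphi(n))(n-1),\\
\rho(C)&\le(k-\varphi(|C|))(|C|-1)\quad\text{for }\emptyset\ne C\subsetneq V.
\end{align*}
\end{defi}

\begin{lem}\label{lem:cores}
There is a family of cores, each of whose edges come from distinct edges of $\cH$, with the following properties. An edge of $\cH$ appears in at most $r$ cores, and its sizes in these cores sum to at most $2r$. A labeling of $\cH$ that induces a rigid labeling of every core is rigid.
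\end{lem}
\begin{proof}
We contract $\cH$ repeatedly until one vertex remains. The current vertices are the parts of a partition $\cP$ of $\cV$. So the whole current vertex set has $\rho=w(\cP)\ge k(|\cP|-1)$. Choose an inclusion-minimal set $S$ of at least two current vertices with $\rho(S)\ge(k-\varphi(|S|))(|S|-1)$. The sets $e\cap S$ of size at least two form a core on $S$. Record this core and contract $S$.

An edge that has size $t$ in a core loses $t-1$ vertices in the contraction, and it can lose only $r-1$ in total. This gives the two counts. If all cores are rigid, a motion of $\cH$ is constant on the first core. It therefore induces a motion of the contracted hypergraph, and by induction it is constant.
\end{proof}

For a core, write $\kappa=k-\varphi(n)\ge k/2$. By \eqref{eq:w}, every partition of the core into at least two parts satisfies
\begin{equation}\label{eq:surplus}
w(\cP)\ge\kappa(|\cP|-1)+\sum_{C\in\cP}\gamma_C(|C|-1),
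\end{equation}
where $\gamma_C=\varphi(|C|)-\varphi(n)\ge0$. If $|C|\le n/2$, then $\gamma_C\ge\varphi(|C|)-\varphi(2|C|)\ge|C|^{-1/4}$. If in addition $|C|\le M$, then $\gamma_C\ge g$. Applying \eqref{eq:surplus} to two parts, we see that every nonempty proper subset $C$ satisfies
\begin{equation}\label{eq:exp}
\begin{gathered}
\rho(C)\le k|C|,\qquad\partial(C)\ge k/2,\\
\partial(C)\ge|C|^{3/4}\quad\text{if }|C|\le n/2.
\end{gathered}
\end{equation}

\subsection{Reserve edges}
For a partition $\cP$ of a core, let $\cut(\cP)$ be the number of edges of the core that meet more than one part. For $\cR\subseteq\cE$, the quantities $\cut_\cR(\cP)$ and $d_\cR(v)$ count only edges that come from $\cR$.

\begin{lem}\label{lem:reserve}
There is an absolute constant $c_1$ with the following property. If $k\ge10\ln N$, then there is a set $\cR\subseteq\cE$ such that, in every core of Lemma~\ref{lem:cores},
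\begin{enumerate}[label=(\alph*)]
\item $d_\cR(v)\le\delta\,d(v)$ for every $v$, where $\delta=c_1(\log^2N)/k$;
\item $\cut(\cP)\le N^{c_1}\cut_\cR(\cP)$ for every partition $\cP$.
\end{enumerate}
\end{lem}

The proof is in the Appendix. It uses only \eqref{eq:exp} and the counts in Lemma~\ref{lem:cores}, so $c_1$ does not depend on $g$ or $M$. For a core $G$, we write $G^-$ for $G$ without its reserve edges.

\subsection{Random labels}\label{sec:labels}
The next lemma says that, for random labels, it is unlikely that much stress crosses any coordinate of any motion.

\begin{lem}\label{lem:tail}
Give the edges of a hypergraph with $m$ vertices independent uniform labels in $\F^j$, and let $t>0$. The probability that $J(x\cdot u)\ge2qt$ for some motion $x$ and some $u\in\F^j$ is at most $2q^{m-t}$.
\end{lem}
\begin{proof}
Let $\Sigma$ be the space of stresses. For $y:V\to\F$, let $I(y)$ be the rank of the map $a\mapsto\sum_vy_va_v$ on $\Sigma$.

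We first show that $J(y)\le(q-1)I(y)$. Write $y^ia=(y_v^ia_v)_v$, and let $\Sigma_i$ consist of those $a$ for which $a,ya,\dots,y^ia$ are all stresses. Then $\Sigma_{i+1}$ is the kernel of $a\mapsto\sum_vy_v(y^ia)_v$ on $\Sigma_i$, and this map has rank at most $I(y)$. So $\Sigma_{q-1}$ has codimension at most $(q-1)I(y)$ in $\Sigma$. The indicator of a level set of $y$ is a polynomial in $y$ of degree at most $q-1$. Hence every element of $\Sigma_{q-1}$ is a sum of stresses supported on level sets, and the claim follows.

Next, fix $u\ne0$ and $y$. Let $\mathcal B(u,y)$ be the event that $I(y)\ge t$ and some motion $x$ has $x\cdot u=y$. Write $\lambda_e=\lambda'_e+b_eu$, where $\lambda'_e$ lies in a fixed complement of $\F u$. Condition on $\lambda'$. The vector $b=(b_e)_e$ is still uniform, and the space
\[
Y=\Big\{\sum_vy_va_v:\ a\text{ is a stress of }\lambda'\Big\}
\]
is now fixed. Suppose that $\mathcal B(u,y)$ occurs. Every stress of $\lambda$ is a stress of $\lambda'$, so $\dim Y\ge t$. The value
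\[
z_e=\lambda_e\cdot x_v=\lambda'_e\cdot x_v+b_ey_v
\]
does not depend on $v\in e$. For a stress $a$ of $\lambda'$, it follows that $a_v\cdot z=y_v\,(a_v\cdot b)$. Summing over $v$ gives $0=(\sum_vy_va_v)\cdot b$. Thus $b\in Y^\perp$, and we conclude that $\Pr[\mathcal B(u,y)]\le q^{-t}$.

Call a nonzero $u$ exceptional if $\mathcal B(u,y)$ occurs for some $y$. The expected fraction of exceptional vectors in $\F^j$ is at most $q^{m-t}$. Now suppose that $J(x\cdot u_0)\ge2qt$ for a motion $x$. Then $I(x\cdot u_0)\ge2t$. Since rank is subadditive,
\[
I(x\cdot u)+I(x\cdot(u_0-u))\ge2t\quad\text{for every }u .
\]
So $I(x\cdot u)\ge t$ for at least half of all $u$. These vectors are nonzero and exceptional. Markov's inequality completes the proof.
\end{proof}

We now fix the parameters, in this order:
\begin{align*}
M&=\lceil(kr^2N^{c_1})^{4/3}\rceil,& D&=2kM,\\
\Theta&=4r(rD+2)^3,&\tau&=3+\log(16D\Theta),\\
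h&=\lceil\log_{4/3}(Dr^2)\rceil,& g&=8q\tau h+8\delta k+3,
\end{align*}
and $j=\lfloor k-\varphi(2)-g\rfloor$. Each of $\log M$, $\tau$ and $h$ is $O(\log N)$, and $g=O(q\log^2N)$. Hence
\begin{equation}\label{eq:loss}
k-j\le g\log M+g+8=O(q\log^3N).
\end{equation}
Until Theorem~\ref{thm:main}, we assume that $k>c\,q\log^3N$ for a sufficiently large absolute constant $c$. This ensures that $\varphi(2)\le k/2$, $k\ge10\ln N$, $\delta\le1/4$ and $j\ge1$. Every core has $\kappa-j\ge g$.

In a core $G$, two vertices are \emph{adjacent} if they share an edge, whether or not it is a reserve edge. Connectedness refers to this adjacency. A vertex is \emph{light} if $d(v)\le D$.

\begin{defi}
A \emph{patch} of a core $G$ is a pair $(X,\cF)$. Here $X$ is a nonempty connected set of light vertices, and $\cF$ is a family of disjoint nonempty sets, each of which is a connected subset of $X$ or equals $V\setminus X$.

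The hypergraph $G^-/\cF$ has vertex set $\cF$. Each edge of $G^-$ that meets at least two members of $\cF$ becomes the set of members it meets, and keeps its label. The patch is \emph{bad} if $J(x\cdot u)\ge2q\tau|X|$ in $G^-/\cF$ for some motion $x$ of $G^-/\cF$ and some $u$.
\end{defi}

We use the local lemma in the following form \cite{AS}. Consider finitely many events, each determined by a subset of a family of independent variables. Suppose that there are weights $\omega(A)\in[0,1)$ with
\[
\Pr[A]\le\omega(A)\prod_{A'}(1-\omega(A'))
\]
for every $A$, where $A'$ runs over the other events that share a variable with $A$. Then, with positive probability, no event occurs.

\begin{lem}\label{lem:patch}
There is a labeling of $\cE\setminus\cR$ of dimension $j$ for which no patch of any core is bad.
\end{lem}
\begin{proof}
Choose the labels independently and uniformly. Consider a patch with $|X|=s$. Whether it is bad depends only on the at most $Ds$ edges that meet $X$. Since $|\cF|\le s+1$, Lemma~\ref{lem:tail} bounds the probability that it is bad by
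\[
2q^{s+1-\tau s}\le2^{-(\tau-3)s}=(16D\Theta)^{-s}.
\]

A light vertex has at most $rD$ neighbors. By traversing a spanning tree, we see that a given vertex lies in at most $(rD)^{2s}$ possible sets $X$. Given $X$, there are at most $2(rD+2)^s$ families $\cF$. Indeed, it suffices to say whether $V\setminus X$ is used, and to mark each vertex of $X$ as unused, as the root of its member, or with its parent in a spanning tree of its member. An edge of $\cH$ has at most $2r$ vertices in all cores together. It therefore meets $X$ for at most $\Theta^s$ patches with $|X|=s$.

Give each such patch the weight $(8D\Theta)^{-s}$. The patches that involve a given edge have total weight at most $\sum_{s\ge1}(8D)^{-s}\le1/(4D)$. So the patches that share an edge with a patch of size $s$ have total weight at most $s/4$. Since $1-\omega\ge4^{-\omega}$ for $0\le\omega\le1/2$, the product in the local lemma is at least $2^{-s}$. The hypothesis of the local lemma follows.
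\end{proof}

\subsection{Remaining motions}
Fix the labels given by Lemma~\ref{lem:patch}. Let $G$ be a core with $n$ vertices, and let $K$ be a linear space of motions of $G^-$. Two vertices $v,v'$ are \emph{equivalent} if $x_v=x_{v'}$ for all $x\in K$. The connected components of the equivalence classes are the \emph{cells} of $K$. Adjacent vertices in different cells are thus inequivalent. A cell is \emph{small} if it has at most $\min\{M,n/2\}$ vertices and all of them are light.

\begin{lem}\label{lem:small}
If every motion in $K$ vanishes on all cells of $K$ that are not small, then $K=0$.
\end{lem}
\begin{proof}
Suppose that $K\ne0$. Consider the set of vertices at which some motion in $K$ is nonzero, and let $X$ be one of its connected components. Then $X$ is a union of $p\ge1$ small cells. Let $\cP$ be the partition formed by these cells and, if it is nonempty, by $V\setminus X$. Small cells are proper subsets, so $|\cP|\ge2$ and
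\[
p/2\le|\cP|-1\le|X|.
\]

Every $x\in K$ vanishes at the neighbors of $X$ outside $X$. Setting $x$ to zero outside $X$ therefore gives a motion that is constant on each part. It induces a motion $\bar x$ of $G^-/\cF$ for every $\cF\subseteq\cP$. For any two parts that meet a common edge, some $\bar x$ takes different values on them.

We bound the total stress $\sigma(\cP)$ of $G^-/\cP$ from both sides.

\emph{Lower bound.} Compute $w$ in the full core $G$. By \eqref{eq:surplus},
\[
w(\cP)\ge\kappa(|\cP|-1)+g(|X|-p).
\]
Let $\cP_0$ be obtained from $\cP$ by splitting $X$ into singletons. Edges have at least two vertices, so $|e\cap X|\le2(|\cP_0(e)|-1)$. By \eqref{eq:w} and \eqref{eq:exp},
\[
\sum_{v\in X}d(v)\le2w(\cP_0)\le2w(\cP)+2k|X|.
\]
An edge $e$ contributes at most $|e\cap X|$ to $w(\cP)$. By Lemma~\ref{lem:reserve}(a), the reserve edges together contribute at most $2\delta w(\cP)+2\delta k|X|$. Now \eqref{eq:sigma} and $\delta\le1/4$ give
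\begin{align}
\sigma(\cP)&\ge(1-2\delta)w(\cP)-2\delta k|X|-j(|\cP|-1)\notag\\
&\ge(\kappa-j)\tfrac p2+\tfrac g2(|X|-p)-4\delta k|X|\notag\\
&\ge\big(\tfrac g2-4\delta k\big)|X|>(4q\tau h+1)|X|.\label{eq:many}
\end{align}

\emph{Upper bound.} For $i=1,\dots,h$, choose $x^{(i)}\in K$ and $u^{(i)}\in\F^j$ independently and uniformly, and put $y^{(i)}=\bar x^{(i)}\cdot u^{(i)}$. Each $y^{(i)}$ separates two given parts that meet a common edge with probability at least $(1-1/q)^2\ge1/4$.

There are at most $Dr^2|X|$ triples that consist of an edge and two distinct parts meeting it. By the choice of $h$, we can fix the $y^{(i)}$ so that at most $|X|$ triples have their two parts separated by no $y^{(i)}$.

Let $\cQ_i$ be the partition of the set $\cP$ according to the values of $y^{(1)},\dots,y^{(i)}$. Put $\sigma_i=\sum_{\cF\in\cQ_i}\sigma(\cF)$. Then $\sigma_0=\sigma(\cP)$, and the upper bound in \eqref{eq:sigma} gives $\sigma_h\le|X|$. Moreover,
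\[
\sigma_{i-1}-\sigma_i=\sum_{\cF\in\cQ_{i-1}}J_\cF(y^{(i)}),
\]
where $J_\cF$ is computed in $G^-/\cF$.

At most one family $\cF$ in this sum contains $V\setminus X$. For that family, $(X,\cF)$ is a patch, so its term is at most $2q\tau|X|$. Split each other family into subfamilies $\cF'$ according to the connected components $X'$ of its union. No edge meets two of these components, so $J_\cF$ is the sum of the $J_{\cF'}$. Each $(X',\cF')$ is a patch, and all the sets $X'$ are disjoint subsets of $X$. These terms therefore total at most $2q\tau|X|$.

Thus $\sigma_{i-1}-\sigma_i\le4q\tau|X|$ for every $i$. Summing gives $\sigma(\cP)\le(4q\tau h+1)|X|$, which contradicts \eqref{eq:many}.
\end{proof}

Write $\cut(K)$ and $\cut_\cR(K)$ for the cut counts of the partition into cells of $K$. They count the edges that contain two inequivalent vertices.

\begin{lem}\label{lem:few}
If $K$ contains the constant motions, then
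\[
\dim K-j\le\cut_\cR(K)/r .
\]
\end{lem}
\begin{proof}
Put $K_0=K$. While $K_i\ne0$, Lemma~\ref{lem:small} provides a cell $C_{i+1}$ of $K_i$ that is not small and on which $K_i$ does not vanish. Let $K_{i+1}$ consist of the motions in $K_i$ that vanish on $C_{i+1}$. The dimension drops by at least $1$ and at most $j$. So the process ends after $b$ steps, where $\dim K\le jb$.

The sets $C_i$ are disjoint, because $K_i$ vanishes on $C_1,\dots,C_i$ but at no vertex of $C_{i+1}$. At most one of them has more than $n/2$ vertices. We claim that each of the others has $\partial(C_i)\ge M^{3/4}$. If $|C_i|>M$, this follows from \eqref{eq:exp}. Otherwise $C_i$ contains a vertex of degree more than $2kM$, while at most $\rho(C_i)\le kM$ edges lie inside $C_i$.

An edge counted by $\partial(C_i)$ contains two vertices that are inequivalent for $K_{i-1}$, and hence for $K$. Each edge meets at most $r$ of the sets $C_i$. Thus $(b-1)M^{3/4}\le r\cut(K)$. By Lemma~\ref{lem:reserve}(b) and the choice of $M$,
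\[
\dim K-j\le\frac{krN^{c_1}}{M^{3/4}}\cut_\cR(K)\le\frac{\cut_\cR(K)}r.\qedhere
\]
\end{proof}

\subsection{Coded broadcast}
It remains to label the reserve. We use the deficiency form of Rado's theorem \cite{Rado,Oxley}. Given finite nonempty sets $\Phi_e$, $e\in\cR$, in a vector space, the largest rank obtainable by selecting one vector from each set is
\begin{equation}\label{eq:rado}
\min_{\cS\subseteq\cR}\Big(|\cS|+\rank\bigcup_{e\in\cR\setminus\cS}\Phi_e\Big).
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\cH$ have $W$ edges, each of size at most $r$, and partition connectivity $k\ge1$. Then, for every prime power $q$,
\[
T_q\le W-k+c\,q\log^3(kr).
\]
This is attained by a scheme in which each broadcast combines only segments stored by its sender.
\end{thm}
\begin{proof}
Since $k\ge1$, we have $N\ge r\ge2$. If $k\le c\,q\log^3N$, broadcast every segment uncoded. Otherwise, the construction above applies.

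For each core $G$, let $K_G$ be the space of all motions of $G^-$. Put
\[
\bar K=\bigoplus_G K_G/\{\text{constant motions}\}.
\]
For $e\in\cR$, let $\Phi_e$ consist of zero and all functionals on $\bar K$ of the form
\[
(x^G)_G\mapsto\xi\cdot(x^G_v-x^G_{v'}),
\]
where $\xi\in\F^j$, $G$ is a core, and $v,v'$ are vertices of $e$ in $G$.

Fix $\cS\subseteq\cR$. Let $K'_G$ be the space of motions in $K_G$ that are constant on every edge from $\cR\setminus\cS$. The common kernel of the functionals in $\bigcup_{e\notin\cS}\Phi_e$ is the direct sum of the spaces $K'_G$ modulo constants. Only edges of $\cS$ are counted by $\cut_\cR(K'_G)$, and each of them appears in at most $r$ cores. By Lemma~\ref{lem:few}, this kernel has dimension
\[
\sum_G(\dim K'_G-j)\le\frac1r\sum_G\cut_\cR(K'_G)\le|\cS|.
\]
So \eqref{eq:rado} equals $\dim\bar K$, and some selection of functionals spans the dual of $\bar K$. Label each $e\in\cR$ by a vector $\xi$ that defines its selected functional, using $\xi=0$ for the zero functional.

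Consider a motion of a fully labeled core $G$. View it as an element of $\bar K$ that is zero in the other summands. Every selected functional annihilates it, so it is constant. Thus all cores are rigid. By Lemma~\ref{lem:cores}, $\cH$ has a rigid labeling of dimension $j$. Lemma~\ref{lem:code} and \eqref{eq:loss} complete the proof.
\end{proof}

\begin{cor}\label{cor}
Let $\cH$ be as in Theorem~\ref{thm:main}, and put $\ell=2c\log^3(kr)$.
\begin{enumerate}[label=(\alph*)]
\item If the segments are real vectors, as in \cite{CSYD}, then at most $W-k+\ell$ broadcasts suffice, each a plain sum of distinct segments stored by its sender.
\item If the segments are independent uniform bits, then the users can agree, with no error, on a uniform key of at least $k-\ell$ bits that is independent of all broadcasts.
\end{enumerate}
\end{cor}
\begin{proof}
Take the scheme for $q=2$. For (a), read its coefficients as the integers $0$ and $1$. Each user's matrix of stored and received vectors has an odd $W\times W$ minor, so it has rank $W$ over the reals.

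For (b), extend a basis of the span of the broadcasts to a basis of $\F_2^W$. The combinations given by the added vectors are known to all users. They are uniform and independent of the broadcasts.
\end{proof}

The extraction in (b) is standard \cite{NN}. The secret key capacity of this source, which allows arbitrarily long blocks, is $\min_{\cP}w(\cP)/(|\cP|-1)<k+1$ \cite{CN,CZ}.

\section{Conclusions}
This paper showed that XOR coding of whole segments comes within $O(\log^3(kr))$ broadcasts of the large-field optimum on every storage hypergraph with partition connectivity $k\ge1$ and edges of size at most $r$. Hence a network need not enlarge its field as it gains users, provided it accepts this additive cost.

Three questions remain. The lower bound has exponent one, while our upper bound has exponent three. We have not shown that the excess is polylogarithmic in $r$ alone. Finally, we have proved that the labels exist, but we have not given a polynomial-time algorithm to find them.

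\appendices
\section{Choosing the Reserve}
This appendix proves Lemma~\ref{lem:reserve}. The reserve is $F\cup Z$, where $F$ connects each core on small scales and $Z$ preserves its large cuts. Sparsifying on top of a given subgraph follows an idea of \cite{KMST}. Step~2 is a hypergraph version of the resistance bounds that come from isoperimetry \cite{BK}.

By \eqref{eq:exp}, every vertex of a core has degree at least $k/2$. Split the edges at each such vertex into \emph{bundles} of sizes between $k/2$ and $k$. An edge of $\cH$ lies in at most $2r$ bundles. For (a), it suffices that each bundle contain $O(\log^2N)$ reserve edges. Let $B=N^{O(1)}$ be a power of two, to be fixed in Step~3.

\textbf{Step 1: Small scales.}
We find $F\subseteq\cE$ such that each bundle contains at most $30\ln N\log B$ edges of $F$, and every component of $F$ in a core with $n$ vertices has at least $\min\{B,n\}$ vertices.

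Start with $F=\emptyset$ and perform $\log B$ rounds. In each round, for every component of $F$ that is not a whole core, fix $\lceil k/2\rceil$ edges that leave it. Sample each edge of $\cH$ independently with probability $10(\ln N)/k$.

A fixed set is missed with probability at most $N^{-5}$. By the Chernoff bound, a bundle receives more than $30\ln N$ sampled edges with probability at most $N^{-5}$. Each of these events involves at most $k$ edges, and each edge is involved in at most $4r$ events. The local lemma, with all weights equal to $1/(8N)$, gives a sample that avoids them all. Add this sample to $F$. In every core that was not yet connected, the size of the smallest component at least doubles.

\textbf{Step 2: A resistance bound.}
Fix a core. For $f:V\to\mathbb R$ and a set $U$ of edges, let
\[
L_U(f)=\sum_{e\in U}\ \sum_{\{v,v'\}\subseteq e}(f_v-f_{v'})^2,
\]
where edges are taken as they appear in this core. Write $L$ for the sum over all edges, and put $Q=L+B^2L_F$. We claim that, for all vertices $v,v'$,
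\begin{equation}\label{eq:res}
(f_v-f_{v'})^2\le1000\,kB^{-1/2}Q(f).
\end{equation}

Order the values as $f_1\ge\dots\ge f_n$. Put $\mu=\lfloor n/2\rfloor+1$ and $b=\min\{B,\mu\}$. By Step~1, a path of fewer than $b$ distinct edges of $F$ joins the first vertex to a vertex of index at least $b$. The Cauchy--Schwarz inequality gives
\[
f_1-f_b\le\sqrt{BL_F(f)}.
\]

Next, let $m<m'\le\min\{2m,\mu\}$, and let $C$ consist of the first $m'-1$ vertices. Mark all edges with at least two vertices in $C$. There are at most $\rho(C)\le2km$ of them. Among the edges with exactly one vertex in $C$, mark the $m$ for which that vertex has the largest value, or mark all of them if there are fewer than $m$.

For $f_{m'}\le\theta<f_m$, the set $S=\{v:f_v>\theta\}$ lies in $C$ and satisfies $m\le|S|\le n/2$. At least $m^{3/4}$ marked edges leave $S$. If all the edges leaving $S$ are marked, this follows from \eqref{eq:exp}. Otherwise, there are $m$ marked edges of the second kind, and all of them leave $S$. Integrating over $\theta$ and applying Cauchy--Schwarz to the at most $3km$ marked edges, we obtain
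\[
m^{3/4}(f_m-f_{m'})\le\sqrt{3km\,L(f)}.
\]
Summing the resulting bounds over those $m=B,2B,4B,\dots$ that are less than $\mu$ gives
\[
f_b-f_\mu\le11B^{-1/4}\sqrt{kL(f)}.
\]
The same argument applies to $-f$. Since $n+1-\mu\le\mu$,
\[
f_1-f_n\le2\sqrt{BL_F(f)}+22B^{-1/4}\sqrt{kL(f)}.
\]
Squaring proves \eqref{eq:res}.

Regard the quadratic forms as matrices on the functions with zero sum, where $Q$ is positive definite. For $e\in\cE$, let
\[
A_e=\bigoplus_{\text{cores}}Q^{-1/2}L_{\{e\}}Q^{-1/2}.
\]
Then $\sum_eA_e\preceq\mathrm{Id}$. An edge contains at most $r^2$ pairs of vertices in all cores together. So \eqref{eq:res} gives
\[
\tr A_e\le\epsilon:=1000\,kr^2B^{-1/2}.
\]

\textbf{Step 3: Large scales.}
We use the theorem of Marcus, Spielman and Srivastava \cite{MSS}, as extended to arbitrary ranks by Cohen and by Br\"and\'en \cite[Theorems 1.3 and 1.4]{Branden}. It states the following. If positive semidefinite matrices of trace at most $\eta$ sum to the identity, then for every integer $t\ge2$ they can be split into $t$ classes whose sums have norm at most $(t^{-1/2}+\eta^{1/2})^2$.

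We need a consequence in the style of \cite{AW}. Suppose that positive semidefinite matrices $E_i$ have traces at most $\eta\le1$ and sum $E\preceq\mathrm{Id}$. Then some set $Z'$ of indices satisfies
\begin{equation}\label{eq:ks}
\Big\|\sum_{i\in Z'}E_i-\frac Et\Big\|\le7t\,\eta^{1/3}.
\end{equation}
To see this, put $\theta=\eta^{1/3}$ and multiply each $E_i$ on both sides by $(E+\theta\,\mathrm{Id})^{-1/2}$. The traces are now at most $\theta^2$. Add further positive semidefinite matrices of trace at most $\theta^2$ to make the sum equal to the identity, and apply the theorem. In each class, the original matrices sum to at most
\[
(1/t+3\theta)(E+\theta\,\mathrm{Id})\preceq E/t+7\theta\,\mathrm{Id}.
\]
The bounds for the other $t-1$ classes give the lower bound for any one class. This proves \eqref{eq:ks}.

Say that two distinct edges \emph{conflict} if they share a bundle. An edge conflicts with fewer than $\chi=2N$ others. We can therefore color $\cE$ with $\chi$ colors so that conflicting edges have different colors. Let $A_e^+$ be the sum of $A_{e'}$ over the edges $e'$ that conflict with $e$, and put
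\[
\widehat A_e=A_e\oplus(A_e^+/\chi).
\]
These matrices have traces at most $2\epsilon$, and their sum is at most the identity. Set $t=8\chi$, and choose $B=N^{O(1)}$ so large that $7\chi t(2\epsilon)^{1/3}\le1/(4t)$.

Process the colors in order. Let $U_i$ be the set of edges of color $i$ that conflict with no edge of $Z_1\cup\dots\cup Z_{i-1}$. Choose $Z_i\subseteq U_i$ by applying \eqref{eq:ks} to the matrices $\widehat A_e$ with $e\in U_i$. Put $Z=\bigcup_iZ_i$ and $U=\bigcup_iU_i$. Then each bundle contains at most one edge of $Z$, and
\[
\Big\|\sum_{e\in Z}\widehat A_e-\frac1t\sum_{e\in U}\widehat A_e\Big\|\le\frac1{4t}.
\]
Every edge outside $U$ conflicts with an edge of $Z$. The second block therefore gives
\[
\sum_{e\notin U}A_e\preceq\sum_{e\in Z}A_e^+\preceq\frac{5\chi}{4t}\,\mathrm{Id}\preceq\frac14\,\mathrm{Id}.
\]
The first block then gives
\[
t\sum_{e\in Z}A_e\succeq\sum_{e\in\cE}A_e-\frac12\,\mathrm{Id}.
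\]
In each core this says that $tL_Z\succeq L-Q/2$, that is,
\[
L\preceq2tL_Z+B^2L_F.
\]

Let $\cR=F\cup Z$. Each bundle contains $O(\log^2N)$ edges of $\cR$, which proves (a). For (b), evaluate the last inequality on the indicator of each part of $\cP$, and sum over the parts. An edge inside one part contributes zero to these sums, and any other edge contributes between $1$ and $r^2$. Hence
\[
\cut(\cP)\le(2t+B^2)\,r^2\cut_\cR(\cP)\le N^{O(1)}\cut_\cR(\cP).
\]
This completes the proof of Lemma~\ref{lem:reserve}.\hfill$\square$

\end{document}
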